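\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\title{On the Optimal Oracle Complexity of Riemannian Problems\\ with a Smooth Loss and a Fixed $\ell_1$ Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
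We study how many evaluations of a smooth loss are needed to find an $\eps$-stationary point of its $\ell_1$-regularized minimization over a product of well-conditioned generalized Stiefel manifolds. The penalty weight $\mu$ is fixed. If the first $p+1$ derivatives of the loss are bounded, we show that $\bO(\eps^{-(p+1)/p})$ calls to the \emph{first-order} oracle suffice. The constant is polynomial in $1/\mu$ and independent of the number of features. For every sufficiently small $\mu$, this order is optimal among randomized methods that must return a point in the initial level set, even if the oracle returns all derivatives. For polynomial losses of fixed degree, the bound becomes $\bO(\eps^{-1})$. Sparse canonical correlation analysis shows that this is optimal for deterministic first-order methods under the same requirement.
\end{abstract}

\section{Introduction}
This paper is concerned with the Riemannian nonsmooth composite problem
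\begin{equation}\label{prob}
\min_{X\in\M}\ \{\Phi(X):=f(X)+\mu\|X\|_1\},
\end{equation}
where $f:\R^{d\times r}\to\R$ is smooth and possibly nonconvex, $\mu>0$, and $\M$ is a Stiefel manifold, a generalized Stiefel manifold, or a product of such manifolds. Its best-known instances are sparse principal component analysis (PCA) and sparse canonical correlation analysis (CCA). They are standard tests for Riemannian nonsmooth methods \cite{manpg,manial,xjls}, and the number $d$ of features in them is typically large.

Xu, Jiang, Liu, and So \cite{xjls} proved that a Riemannian inexact augmented Lagrangian (RiAL) method with the classical dual update reaches an $\eps$-stationary point in $\bO(\eps^{-3})$ oracle calls. Their result covers a composite class that contains \eqref{prob}, and it matches the bound for damped dual steps in \cite{manial}. In Euclidean space, that class can now be handled in $\bO(\eps^{-5/2})$ calls \cite{lralm}, which is the optimal deterministic order for the related nonconvex--concave minimax problem \cite{pzl}. For \eqref{prob} on the Stiefel manifold, the ManPG method needs $\bO(\eps^{-2})$ gradients \cite{manpg}. The single-loop method RADMM-F attains the same order under a compatibility condition that holds on the sphere \cite{radmm}.

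These results use only a Lipschitz gradient, although the losses in applications are far smoother. With derivatives up to order $p$, regularized Taylor methods need $\bO(\eps^{-(p+1)/p})$ evaluations \cite{birgin}, and this is optimal for smooth problems on $\R^d$ \cite{carmon1}. Composite and Riemannian versions are given in \cite{cgtbook,gutman}. With gradients alone, finite differences recover the order $\eps^{-3/2}$, but they cost a factor that grows with the dimension \cite{cgt,doikov}. For smooth problems on $\R^d$, deterministic first-order methods cannot avoid such a factor. Their dimension-free complexity is $\Omega(\eps^{-12/7})$ for a Lipschitz Hessian and $\Omega(\eps^{-8/5})$ for any higher smoothness \cite{carmon2}. We know of no published bound below $\eps^{-2}$ for \eqref{prob} that uses only gradients and does not depend on $d$. This leads to the following question: \emph{what is the dimension-free first-order oracle complexity of problem \eqref{prob} at each level of smoothness?}

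We answer this question for fixed $\mu$; see Table \ref{tab}. We count evaluations of $f$ and $\nabla f$. The manifold and the penalty are known, so retractions and soft-thresholding are treated as arithmetic. A working-set RiAL (WS-RiAL) method attains the order $\eps^{-(p+1)/p}$ of $p$-th order methods using only first-order information. In particular, it needs $\bO(\eps^{-3/2})$ calls when three derivatives are bounded. Our main technical result is that higher derivatives and randomization cannot improve this order, provided that the output may not be appreciably worse than the starting point. The construction in \cite{carmon1} does not show this, because it relies on a growing number of hidden orthogonal directions. In \eqref{prob}, only $\bO(\mu^{-2})$ rows matter near any point of low objective value. We therefore build a recursive hard function in a fixed dimension and embed it among the sparse vectors of a sphere.

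\begin{table}[t]
\centering
\caption{Gradient evaluations for problem \eqref{prob} with fixed $\mu$. The lower bounds require a small enough $\mu$ and an output in the initial level set.}\label{tab}
\smallskip\small
\begin{tabular}{c|c|c|c}
\hline
Algorithm & Loss & Complexity & Matching lower bound\\ \hline
RiAL \cite{xjls} & Lipschitz gradient & $\bO(\eps^{-3})$ & \\
ManPG \cite{manpg} (Stiefel) & Lipschitz gradient & $\bO(\eps^{-2})$ & \\
WS-RiAL (this paper) & $p+1$ bounded derivatives & $\bO(\eps^{-(p+1)/p})$ & randomized\\
WS-RiAL (this paper) & polynomial & $\bO(\eps^{-1})$ & deterministic\\ \hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Discarding variables with small partial derivatives is the idea behind screening, working sets, and adaptive sieving \cite{strong,blitz,rako,sieve}; see \cite{solari} for such a rule in sparse PCA. Our models follow \cite{birgin,cgt}. Hidden descending paths underlie the fixed-dimensional lower bounds in \cite{vavasis,bubeck,hollender}, and the resisting oracle of Section \ref{sec:cca} goes back to \cite{nemirovsky}.

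\section{Notation and Preliminaries}
We equip $\E=\R^{d\times r}$ with the Frobenius norm, and $\|D^if\|$ is the operator norm of the $i$-th derivative. We write $[X]_j$ for the $j$-th row of $X$ and $\supp X$ for the set of nonzero rows. For a row set $S$, let $\E_S=\{X:\supp X\subseteq S\}$ and let $[X]_S$ be the projection of $X$ onto $\E_S$. Put $h=\mu\|\cdot\|_1$. Then $Z\in\partial h(Y)$ means that $|Z_{jl}|\le\mu$ for all entries and $Z_{jl}=\mu\sign Y_{jl}$ whenever $Y_{jl}\ne0$.

The rows are split into $m$ blocks $X^{(1)},\dots,X^{(m)}$, each with at least $r$ rows. Let $B$ be a symmetric block-diagonal matrix with blocks $B^{(i)}$ and $\kappa^{-1}I\preceq B\preceq I$. We take
\[
\M=\{X\in\E:\ (X^{(i)})^\top B^{(i)}X^{(i)}=I_r,\ i=1,\dots,m\}.
\]
Sparse PCA has $m=1$ and $B=I$, and sparse CCA has $m=2$. The normal space at $X$ consists of the matrices with blocks $B^{(i)}X^{(i)}\Lambda^{(i)}$, where each $\Lambda^{(i)}$ is symmetric. We abbreviate such a matrix by $BX\Lambda$. If $\M_S:=\M\cap\E_S$ is nonempty, it is a manifold of the same type, and its normal vectors in $\E_S$ are $[BX\Lambda]_S$. We write $\grad_S$ for the Riemannian gradient on $\M_S$.

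In this section and the next, constants depend only on $p,r,m,\kappa$, and $C$ may change from line to line. For example, $\|X\|\le C$ on $\M$. Define the normalization $\Pi$ blockwise by
\[
\Pi(X)^{(i)}=X^{(i)}\big((X^{(i)})^\top B^{(i)}X^{(i)}\big)^{-1/2}.
\]
Within distance $1/2$ of $\M$, the matrix in parentheses has its eigenvalues in $[1/4,9/4]$. On that set, $\Pi$ is therefore smooth and its first $p+1$ derivatives are bounded by $C$. It maps into $\M$, fixes $\M$, and preserves $\supp X$.

We use the RiAL method through the following result.
\begin{theorem}[{\cite[Theorem 3.1 and the proofs of Lemmas 3.3 and 3.4]{xjls}}]\label{thm:rial}
Let $\mathcal N$ be a compact submanifold, let $\nabla\varphi$ be Lipschitz on its convex hull, and let $h$ be convex and $L_h$-Lipschitz. Fix $\eta>0$, and run RiAL on $\varphi+h$ from $x_1\in\mathcal N$ with penalties $\sigma_k=5\cdot2^{k-1}L_h^2/\eta$. After finitely many Riemannian gradient steps on $\mathcal N$, it yields $x\in\mathcal N$, $y$, and $z\in\partial h(y)$ such that
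\[
\|\proj_{\mathrm T_x\mathcal N}(\nabla\varphi(x)+z)\|\le\eta,\qquad \|x-y\|\le\eta,\qquad(\varphi+h)(x)\le(\varphi+h)(x_1)+\eta .
\]
\end{theorem}
For the last inequality, note that the $k$-th inner loop of RiAL does not increase a function $\mathcal L_k$ with $-3L_h^2/(2\sigma_k)\le\mathcal L_k-\varphi-h\le L_h^2/\sigma_k$. Thus $\varphi+h$ increases by at most $\sum_k5L_h^2/(2\sigma_k)=\eta$ in total.

\section{The WS-RiAL Method and Its Oracle Complexity}
\subsection{The WS-RiAL Method}
A zero row $j$ satisfies its optimality condition as soon as $\|[\nabla f(X)-BX\Lambda]_j\|\le\mu$. Given a bound $\bar\lambda$ on the multipliers, we therefore define
\begin{equation}\label{ws}
\omega_j(X)=\|[\nabla f(X)]_j\|+\bar\lambda\|[BX]_j\|,\qquad S_k=\supp X_k\cup\{j:\omega_j(X_k)>\mu/2\}.
\end{equation}
Rows outside $S_k$ can be ignored within a distance of order $\mu$ from $X_k$. On the other rows we replace $f$ by a model. A function $P_k$ on $\E_{S_k}$ with a locally Lipschitz gradient is a \emph{model of order $p$} if $P_k(X_k)=f(X_k)$ and, for all $X\in\M_{S_k}$,
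\begin{equation}\label{model}
P_k(X)\ge f(X)-\eta_k,\qquad\|\grad_{S_k}(P_k-f)(X)\|\le C_1\|X-X_k\|^p+\eta_k .
\end{equation}
RiAL is then applied to the subproblem
\begin{equation}\label{sub}
\min_{X\in\M_{S_k}}\ P_k(X)+\frac{\eps}{8\rho}\|X-X_k\|^2+h(X).
\end{equation}
Its auxiliary variable is exactly sparse, and we use it to form the next iterate. The quantities $C_1,\bar\lambda,\rho,\eta_k$ are specified in Section \ref{sec:upper}.

\begin{algo}[WS-RiAL for problem \eqref{prob}]\label{alg}
Input $X_0\in\M$. Fix any $\bar X\in\M$ with $mr$ nonzero rows, and replace $X_0$ by $\bar X$ if $\Phi(\bar X)<\Phi(X_0)$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $k=0$, let $S_0=\{1,\dots,d\}$ and let $P_0$ be a model of order $1$. Otherwise, define $S_k$ by \eqref{ws} and let $P_k$ be a model of order $p$.
\item Run RiAL on \eqref{sub} from $X_k$ with tolerance $\eta_k$ to obtain $(\hat X_k,\hat Y_k,\hat Z_k)$ as in Theorem \ref{thm:rial}.
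\item If $k\ge1$ and $\|\hat X_k-X_k\|\le\rho$, return $\hat X_k$. Otherwise, set $X_{k+1}=\Pi(\hat Y_k)$.
\end{enumerate}
\end{algo}

\subsection{Oracle Complexity}\label{sec:upper}
We take the notion of stationarity and the form of the level set from \cite{xjls}.
\begin{definition}
Given $X\in\M$, the first-order oracle returns $f(X)$ and $\nabla f(X)$.
\end{definition}
\begin{definition}
A point $X\in\M$ is \emph{$\eps$-stationary} if there are $Y$ and $Z\in\partial h(Y)$ with
\[
\|\proj_{\mathrm T_X\M}(\nabla f(X)+Z)\|\le\eps,\qquad\|X-Y\|\le\eps .
\]
It is an \emph{$(\eps,\Upsilon)$-solution} for the starting point $X_0$ if, in addition, $\Phi(X)\le\Phi(X_0)+\Upsilon$.
\end{definition}
The bounds in the next assumption are normalized by scaling the objective.
\begin{assumption}\label{ass}
We have $0<\mu\le1$. For an integer $p\ge1$, the function $f$ is of class $C^{p+1}$, and $\|D^if\|\le1$ on the convex hull of $\M$ for $i=1,\dots,p+1$.
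\end{assumption}
Under this assumption, $f$ varies by at most $C$ on $\M$, and $h(\bar X)\le C$. After the initial replacement in Algorithm \ref{alg}, it follows that
\begin{equation}\label{level}
\Phi(X_0)-\min_\M\Phi\le C,\qquad h\le C\ \text{ on }\ \Omega:=\{X\in\M:\Phi(X)\le\Phi(X_0)+1\}.
\end{equation}

We first show that the models can be built from feasible queries.
\begin{lemma}\label{lem:model}
Suppose that Assumption \ref{ass} holds, and let $n=r|S_k|$. There is a constant $C_1$ such that, for any $\eta_k>0$, a model of order $p$ can be formed with $\binom{n+p-1}{p-1}$ oracle calls.
\end{lemma}
\begin{proof}
Consider $g=f\circ\Pi$ on the ball of radius $1/2$ about $X_k$ in $\E_{S_k}$. Its first $p+1$ derivatives are bounded by $C$, and one oracle call at $\Pi(X)$ gives $\nabla g(X)$. Let $T$ be its Taylor polynomial of degree $p$ at $X_k$. For $X\in\M_{S_k}$ and $t=\|X-X_k\|$,
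\begin{equation}\label{taylor}
|T(X)-f(X)|\le Ct^{p+1},\qquad\|\grad_{S_k}(T-f)(X)\|\le Ct^p .
\end{equation}
For $t\le1/2$ this is Taylor's theorem, since $g=f$ on $\M_{S_k}$. For $t>1/2$ it holds because both left-hand sides are bounded by a constant.

Interpolate $\nabla g$ by a polynomial map of degree $p-1$ at the $\binom{n+p-1}{p-1}$ unisolvent nodes $X_k+\theta\alpha$, where $\alpha\in\mathbb Z_+^n$ and $|\alpha|\le p-1$. The data differ from those of $\nabla T$ by $\bO(\theta^p)$. Hence the coefficients differ from those of $\nabla T$ by $\bO(\theta)$, with a constant that may depend on $n$ but not on $f$. Integrate the interpolant along rays from $X_k$. For small $\theta$, this gives a polynomial $\tilde T$ with $\tilde T(X_k)=f(X_k)$ whose values and gradients on $\M_{S_k}$ are within $\eta_k$ of those of $T$. Take $P_k=\tilde T+Ct^{p+1}$ with $C$ from \eqref{taylor}.
\end{proof}
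In particular, $P_0$ costs one call. The next lemma removes the dependence on $d$.

\begin{lemma}\label{lem:sparse}
Suppose that Assumption \ref{ass} holds. Let $X\in\Omega\cap\M_S$ and $G,Y,Z\in\E_S$ satisfy $Z\in\partial h(Y)$ and $\|\proj_{\mathrm T_X\M_S}(G+Z)\|\le\delta\le1$. Then there is a multiplier $\Lambda$ such that
\[
\|G+Z-[BX\Lambda]_S\|\le\delta,\qquad\max_i\|\Lambda^{(i)}\|\le C_2(1+\|G\|),\qquad|\supp Y|\le C(1+\|G\|)^2\mu^{-2}.
\]
\end{lemma}
\begin{proof}
Write $G+Z=E+[BX\Lambda]_S$ with $E$ tangent, so that $\|E\|\le\delta$. Since $X\in\M_S$, multiplying block $i$ by $(X^{(i)})^\top$ gives $\Lambda^{(i)}=(X^{(i)})^\top(G+Z-E)^{(i)}$. The entries of $Z$ are bounded by $\mu$, so $\|(X^{(i)})^\top Z^{(i)}\|\le\sqrt r\,h(X)\le C$ by \eqref{level}. This bounds $\Lambda$, and then $\|Z\|\le C(1+\|G\|)$. Each nonzero row of $Y$ contributes at least $\mu^2$ to $\|Z\|^2$.
\end{proof}

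Set $\bar\lambda=2C_2$ and $c_1=\min\{(4C_1)^{-1/p},(2+2\bar\lambda)^{-1}\}$. We consider two settings:
\begin{itemize}
\item[(A)] $\eps\le\mu^p$, $\rho=c_1\eps^{1/p}$, and $P_k$ comes from Lemma \ref{lem:model};
\item[(B)] $\eps\le\mu$, $\rho=c_1\mu$, and $P_k=f$ for $k\ge1$.
\end{itemize}
In both, $c_1\eps\le\rho\le c_1\mu$. Let $\eta_k=c_2\min\{\eps\rho,\Upsilon\}/\sqrt{|S_k|}$, where $c_2>0$ is a small constant.

\begin{lemma}\label{lem:outer}
Suppose that Assumption \ref{ass} holds and $0<\Upsilon\le1$. In either setting, Algorithm \ref{alg} returns an $(\eps,\Upsilon)$-solution within $C/(\eps\rho)$ iterations, and $|S_k|\le C\mu^{-2}$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Theorem \ref{thm:rial} and \eqref{model} give
\[
\Phi(\hat X_k)+\frac{\eps}{8\rho}\|\hat X_k-X_k\|^2\le\Phi(X_k)+2\eta_k .
\]
Moreover, $\|\Pi(\hat Y_k)-\hat X_k\|\le C\eta_k$, and $\Phi$ is $C\sqrt{|S_k|}$-Lipschitz on $\M_{S_k}$. We choose $c_2$ so that
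\[
2\eta_k+|\Phi(\Pi(\hat Y_k))-\Phi(\hat X_k)|\le\tfrac1{16}\min\{\eps\rho,\Upsilon\}.
\]
Then $\Phi(X_1)\le\Phi(X_0)+\Upsilon/16$, and every later iteration that does not stop decreases $\Phi$ by at least $\eps\rho/16$. By \eqref{level}, there are at most $C/(\eps\rho)$ iterations. Also, $\Phi(\hat X_k)\le\Phi(X_0)+\Upsilon$ for all $k$.

Next, we bound $|S_k|$. By \eqref{model} and $\eps/\rho\le1/c_1$, the smooth part of \eqref{sub} has a Riemannian gradient of norm at most $C$. Lemma \ref{lem:sparse} with this gradient as $G$ yields $|\supp X_{k+1}|=|\supp\hat Y_k|\le C\mu^{-2}$. Since $\sum_j\omega_j(X)^2\le C$ on $\M$, the second set in \eqref{ws} also has at most $C\mu^{-2}$ elements.

Finally, consider the last iteration and write $(X,Y,Z,S)$ for $(\hat X_k,\hat Y_k,\hat Z_k,S_k)$. As $\|X-X_k\|\le\rho$, the gradient of the proximal term has norm at most $\eps/4$. The error in the model gradient is at most $\eps/4+\eta_k$. Thus
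\[
\|\proj_{\mathrm T_X\M_S}([\nabla f(X)]_S+Z)\|\le\eps/2+2\eta_k\le\eps .
\]
Lemma \ref{lem:sparse} with $G=[\nabla f(X)]_S$ gives a multiplier $\Lambda$ whose blocks have norm at most $\bar\lambda$. Each $\omega_j$ is $(1+\bar\lambda)$-Lipschitz, so for $j\notin S$,
\[
\|[BX\Lambda-\nabla f(X)]_j\|\le\omega_j(X)\le\mu/2+(1+\bar\lambda)\rho\le\mu .
\]
Use these vectors as the rows of $Z$ outside $S$. Since $Y$ vanishes there, we still have $Z\in\partial h(Y)$. Now $\|\nabla f(X)+Z-BX\Lambda\|\le\eps$ and $\|X-Y\|\le\eta_k\le\eps$.
\end{proof}

The upper bounds follow by counting the calls in one iteration.
\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{ass} holds, and let $X_0\in\M$ and $0<\Upsilon\le1$.
\begin{itemize}
\item[(i)] For $0<\eps\le\mu^p$, Algorithm \ref{alg} in setting (A) finds an $(\eps,\Upsilon)$-solution with at most $C\mu^{-2(p-1)}\eps^{-(p+1)/p}$ first-order oracle calls.
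\item[(ii)] If $f$ is a polynomial of degree at most $q$ and $0<\eps\le\mu$, then in setting (B) it can be implemented to find one with at most $C\mu^{-2q-1}\eps^{-1}$ calls.
\end{itemize}
The constant $C$ depends only on $p,r,m,\kappa$ and, in (ii), on $q$.
\end{theorem}
\begin{proof}
For $k\ge1$ we have $n=r|S_k|\le C\mu^{-2}$. Part (i) thus follows from Lemmas \ref{lem:model} and \ref{lem:outer}. For (ii), let $V(X)$ list the monomials of degree at most $q$ in the $n$ free entries of $X\in\E_{S_k}$. Both $f(X)$ and $\nabla f(X)$ are linear functions of $V(X)$. When RiAL requests them, we call the oracle only if $V(X)$ lies outside the span of the corresponding vectors at the earlier queries of this iteration. Otherwise, we combine the stored answers. Each iteration then uses at most $\binom{n+q}{q}\le C\mu^{-2q}$ calls.
\end{proof}

Theorem \ref{thm:upper} needs no constraint qualification, no strict complementarity, and no sparse starting point. Part (ii) covers sparse PCA and sparse CCA. For $p\ge2$, the expression in (i) is smaller than $\eps^{-2}$ once $\eps\ll\mu^{2p}$. The theorem does not count the arithmetic done by RiAL, which for $k\ge1$ involves $\bO(\mu^{-2})$ variables.

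\section{Lower Bounds}
In this section, constants are absolute, except that $C_i$ may depend on the order $i$ of a derivative and $c_p,K_p$ may depend on $p$.

\subsection{A Hard Function in Fixed Dimension}
Let $\chi(u)=\big(1+\exp(\frac1u-\frac1{1-u})\big)^{-1}$ on $(0,1)$, extended by $0$ to the left and by $1$ to the right. This function is smooth, $\chi(1/2)=1/2$, and $\chi'\ge8\chi(1-\chi)$. For $(t,y)\in\R\times\R^{17}$, a center $v$, and a radius $\ell>0$, put
\[
W_{v,\ell}(y)=\chi(\|y-v\|/\ell-1),\qquad U^H_{v,\ell}(t,y)=-t+(H+2t)W_{v,\ell}(y).
\]
The graph of $U^H_{v,\ell}$ is a trench with descending floor $-t$, cut into an ascending plain $H+t$. If second derivatives are bounded, a deep trench must be wide, and a wide trench is cheap to follow. We therefore open a large basin, hide a shallower and narrower trench in it, and later fill the basin in. This is repeated recursively.

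We say that a parameter \emph{goes from $\alpha$ to $\beta$} on $[t',t'']$ if it equals $(1-\theta)\alpha+\theta\beta$ there, where $\theta(t)=\chi((t-t')/(t''-t'))$. For a size $s$, consider the scales
\[
w'=s^{1/2},\quad R'=s^{3/5},\quad w=s^{5/8},\quad R=s^{3/4},\quad s'=s^{4/5},\quad\tau=s^{7/8},\quad s .
\]
Note that $w'$ and $R'$ are the values of $w$ and $R$ at size $s'$. We fix a large constant $\bar s$. In particular, for $s\ge\bar s$ each scale is at most a quarter of the next.

A \emph{passage} of size $s\ge\bar s$ and depth $H\in[s,3s^{5/4}]$ is a random function $F$ on $[0,s]\times\R^{17}$, together with an \emph{exit} $e$ that is uniform in the ball $\{\|y\|\le R/2\}$. If $s<\bar s^{5/4}$, then $F=U^H_{v,w}$, where $v$ goes from $0$ to $e$ on $[0,s]$. Otherwise, put
\[
K=H-s,\qquad n=\Big\lfloor\frac{s-3\tau}{s'+R}\Big\rfloor,\qquad t_i=\tau+(i-1)(s'+R).
\]
Let $v_1=0$, let $v_2,\dots,v_{n+1}$ be uniform in that ball, and set $e=v_{n+1}$. For $i\le n$, let $(F_i,e_i)$ be a passage of size $s'$ and depth $s+2t_i$. This depth is admissible because $(s')^{5/4}=s$. All these choices are independent. We define $F$ in five stages.
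\begin{itemize}
\item[(a)] On $[0,\tau]$, $F=U^s_{0,\ell_1}+KW_{0,\ell_2}$, where $\ell_1$ goes from $w$ to $w'$ and $\ell_2$ goes from $w$ to $R$.
\item[(b)] On $[t_i,t_i+s']$, $F(t,y)=-t_i+F_i(t-t_i,y-v_i)+KW_{0,R}(y)$.
\item[(c)] On $[t_i+s',t_{i+1}]$, $F=U^s_{v,w'}+KW_{0,R}$, where $v$ goes from $v_i+e_i$ to $v_{i+1}$.
\item[(d)] On $[t_{n+1},s-\tau]$, $F=U^s_{e,\ell}+KW_{0,R}$, where $\ell$ goes from $w'$ to $w$.
\item[(e)] On $[s-\tau,s]$, $F=U^s_{e,w}+K\big((1-\vartheta)W_{0,R}+\vartheta W_{e,w}\big)$, where $\vartheta$ goes from $0$ to $1$.
\end{itemize}
Stages (b) and (c) alternate for $i=1,\dots,n$.

\begin{lemma}\label{lem:pass}
Every realization of a passage has the following properties.
\begin{itemize}
\item[(i)] $F$ is smooth. It agrees to infinite order with $U^H_{0,w}$ at $t=0$ and with $U^H_{e,w}$ at $t=s$.
\item[(ii)] $-t\le F\le H+t$, and $F=H+t$ for $\|y\|\ge2R$.
\item[(iii)] $\|D^iF\|\le C_i$ for all $i\ge2$, and $\|\nabla F\|\ge c_0>0$.
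\end{itemize}
\end{lemma}
\begin{proof}
We use induction along the recursion. Parts (i) and (ii) follow from the formulas, since $\chi$ is flat at $0$ and $1$ and $-t_i+U^{s+2t_i}_{v,\ell}(t-t_i,y)=U^s_{v,\ell}(t,y)$.

For $t\ge\tau$, define a curve $\bar v(t)$ that equals $v_i$ in (b), goes from $v_i$ to $v_{i+1}$ in (c), and equals $e$ afterwards. Setting $\vartheta=0$ before stage (e), we have
\begin{equation}\label{default}
F=F^\circ:=s+t+K\big((1-\vartheta)W_{0,R}+\vartheta\big)\quad\text{outside}\quad\mathcal T:=\{\|y-\bar v(t)\|\le2w\}.
\end{equation}
On $\mathcal T$ we have $\|y\|\le R$, so $W_{0,R}$ vanishes there to infinite order. At each point of stage (b), the derivatives of $F$ are thus either those of $F_i$ or those of $F^\circ$. Consequently, the constants in (iii) do not accumulate, and it suffices to treat the explicit formulas.

Apart from terms linear in $t$, each formula is a sum of at most three terms $a(t)W_{v(t),\ell(t)}$. For each term there is an $\ell_0\in\{w',w\}$ such that $\ell\ge\ell_0$ and
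\[
|a^{(i)}|\le C_i\ell_0^{2-i}\quad(i\ge0),\qquad\|v^{(i)}\|+|\ell^{(i)}|\le C_i\ell_0^{1-i}\quad(i\ge1).
\]
Indeed, $s+2t\le3(w')^2$ and $H+2t\le5w^2$, every stage lasts at least $R$, and centers and radii change by at most $2R$. The $i$-th derivative of $(y,v,\ell)\mapsto W_{v,\ell}(y)$ is bounded by $C_i\ell^{-i}$. The chain rule now gives $\|D^i(aW)\|\le C_i\ell_0^{2-i}$, which proves the upper bounds.

For the lower bound, note first that $\partial_tF^\circ\ge1$. In the base case and in stage (a), as well as on $\mathcal T$ in stages (c) and (d), we have $F=-t+aW+\tilde W$. Here $a'=2$, the radius of $W$ is at most $a$, and $\tilde W$ is zero or the concentric term $KW_{0,\ell_2}$. The $y$-gradients of $aW$ and $\tilde W$ point in the same direction. Since centers and radii have bounded speed, $|a\,\partial_tW|+|\partial_t\tilde W|\le C\|\nabla_yF\|$. Therefore
\[
|2W-1|\le C\|\nabla F\|,\qquad8W(1-W)\le\|\nabla_yF\| .
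\]
As $(2W-1)^2+4W(1-W)=1$, the gradient is bounded away from zero.

On $\mathcal T$ in stage (e), write $W=W_{e,w}$ and $b=2+K\vartheta'$, so that $2\le b\le Cs^{3/8}$. Then $\partial_tF=bW-1$. If $|\partial_tF|\le1/2$, then $1/(2b)\le W\le3/4$, and hence
\[
\|\nabla_yF\|\ge\frac sw\,8W(1-W)\ge\frac{s^{3/8}}{b}\ge\frac1C.\qedhere
\]
\end{proof}

Next, we show that the exit is hard to find. Consider the following game on a passage of size $s$. A possibly randomized player makes queries and at most $s^2$ guesses, in any order. A query returns the value and all derivatives of $F$ at a point. A guess is a vector in $\R^{17}$. The game ends in a win as soon as a guess is within $4w$ of $e$, and the player may quit at any time. Let $Q$ be the number of queries.

\begin{lemma}\label{lem:game}
Every player satisfies $\Pr(\mathrm{win})\le\frac14+C\,\mathbb E[Q]/s$.
\end{lemma}
\begin{proof}
A uniform point of $\{\|y\|\le R/2\}$ lies in a given ball of radius $4w$ with probability at most $(8w/R)^{17}=8^{17}s^{-17/8}$. Put $\gamma(s)=2\cdot8^{17}s^{-1/8}$. We prove that
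\begin{equation}\label{game}
\Pr(\mathrm{win})\le\beta(s)+\alpha(s)\,\mathbb E[Q],
\end{equation}
where $\beta(s)=\gamma(s)$ and $\alpha(s)=1$ in the base case, and otherwise
\[
\beta(s)=\beta(s')+\gamma(s),\qquad\alpha(s)=\alpha(s')/n+s^{-8/5}.
\]
This implies the lemma. Indeed, the sizes grow doubly exponentially along the recursion, so $\beta\le1/4$ for large $\bar s$. Also, $s/(ns')\le1+Cs^{-1/20}$ gives $s\alpha(s)\le(1+Cs^{-1/20})s'\alpha(s')+s^{-3/5}$, so $s\alpha(s)$ is bounded.

In the base case, a win without queries has probability at most $\gamma(s)$, and $\Pr(Q\ge1)\le\mathbb E[Q]$.

For the induction step, stop the player before it exceeds $s^{8/5}=(s')^2$ queries. By Markov's inequality, this lowers the winning probability by at most $s^{-8/5}\mathbb E[Q]$. Fix $i\le n$. Let $Q_i$ count the queries of the stopped player with $t\in[t_i,t_i+s']$, and let $\bar t_i$ be the midpoint of $[t_i+s',t_{i+1}]$.

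In the \emph{$i$-th hybrid run}, queries with $t>t_i+s'$ are answered by $F^\circ$, and all guesses are declared wrong. This run is independent of $v_{i+1},\dots,v_{n+1}$. Call a step \emph{lucky} if it is a correct guess, or a query in $\mathcal T$ with $t\ge\bar t_i$. Call it \emph{informed} if it is a query with $t_i+s'<t<\bar t_i$ and $\|y-v(t)\|\le2w'$, where $v$ is the center in stage (c). By (c) and \eqref{default}, the hybrid run and the true run agree until the first lucky or informed step. If the stopped player wins, the hybrid run must therefore contain such a step.

For $t\ge\bar t_i$, the point $\bar v(t)$ is a convex combination in which some $v_l$ with $l>i$ has weight at least $1/2$. A lucky step thus requires one such $v_l$ to lie in a ball of radius $4w$ that is independent of it. There are at most $2s^2$ steps, so the hybrid run contains a lucky step with probability at most $\gamma(s)$.

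Now define a player for the passage $F_i$. It samples all the other random data itself and simulates the hybrid run. It forwards the queries with $t\in[t_i,t_i+s']$ to $F_i$, and it quits at the first lucky step, which it can recognize without knowing $F_i$. Each query with $t_i+s'<t<\bar t_i$ is turned into the guess $(y-\bar v(t))/(1-\theta(t))$. At these times $v=\bar v+(1-\theta)e_i$ and $\theta\le1/2$, so an informed step produces a guess within $4w'$ of $e_i$.

This player makes at most $(s')^2$ guesses. It stops no later than the first lucky or informed step, so it makes at most $Q_i$ queries. It wins whenever the hybrid run has an informed step and no lucky step. By induction, the stopped player wins with probability at most
\[
\gamma(s)+\beta(s')+\alpha(s')\,\mathbb E[Q_i].
\]
Averaging over $i$ and using $\sum_iQ_i\le Q$ proves \eqref{game}.
\end{proof}

\begin{proposition}\label{prop}
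For every $s\ge\bar s$, there is a random smooth function $\hat F$ on $\R^{18}$ with the following properties.
\begin{itemize}
\item[(i)] $\hat F(0)=0$, $|\hat F|\le3s$, and $\hat F=s$ outside $[-2s,2s]^{18}$. Moreover, $\|\nabla\hat F\|\le C\sqrt s$ and $\|D^i\hat F\|\le C_i$ for $i\ge2$.
\item[(ii)] Suppose that a randomized algorithm queries $\hat F$ and all its derivatives at no more than $cs$ points. Then its output satisfies $\hat F<s/4$ and $\|\nabla\hat F\|<c_0$ with probability at most $1/2$.
\end{itemize}
\end{proposition}
\begin{proof}
Take a passage of size $s$ and depth $s$. Extend it by $U^s_{0,w}$ for $-s/2\le t\le0$ and by $U^s_{e,w}$ for $s\le t\le2s$. Parts (ii) and (iii) of Lemma \ref{lem:pass} persist with the same proof, the gradient lower bound for $t\ge-s/4$. Let $0\le\xi\le1$ be a smooth cutoff that equals $1$ on $[-s/4,s]\times[-s,s]^{17}$, is supported in $[-s/2,2s]\times[-2s,2s]^{17}$, and satisfies $\|D^i\xi\|\le C_is^{-i}$. Put $\hat F=\xi F+(1-\xi)s$. The bounds on $F$ and $D^2F$ give $\|\nabla F\|\le Cs$, so the product rule bounds $D^i\hat F$ for $i\ge2$. The bounds on $\hat F$ and $D^2\hat F$ then give $\|\nabla\hat F\|\le C\sqrt s$.

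Suppose that $\hat F(t,y)<s/4$ and $\|\nabla\hat F(t,y)\|<c_0$. Then $F(t,y)<s/4$, so $t>-s/4$ and $\|y\|<2R$. If $t\le s$, then $\nabla\hat F=\nabla F$ at this point, which is impossible. Hence $t>s$ and $\|y-e\|<2w$, so $y$ is a winning guess.

It remains to turn the algorithm into a player. Queries with $t<0$ have known answers. A query with $t>s$ is treated as the guess $y$, and its answer is known if that guess is wrong. The output is the last guess. Lemma \ref{lem:game} gives (ii) for a small $c$.
\end{proof}

\subsection{Smooth Losses on the Sphere}
We now place $\hat F$ on a family of sparse unit vectors, along which the loss cancels the penalty.
\begin{theorem}\label{thm:lower}
For every $p\ge1$, there is a $c_p>0$ with the following property. Let $\mu,\eps,\Upsilon\in(0,c_p]$. Then there are a dimension $d=\bO(1/\eps)$, a point $x_0$ of the unit sphere $\M\subset\R^d$, and a random $C^\infty$ loss satisfying Assumption \ref{ass} on which any randomized algorithm making at most $c_p\eps^{-(p+1)/p}$ oracle calls returns an $(\eps,\Upsilon)$-solution with probability at most $1/2$. This holds even if the oracle returns all derivatives of $f$ at arbitrary points of $\R^d$.
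\end{theorem}
\begin{proof}
It suffices to treat $\mu\le1$ with the derivatives of $f$ bounded by some $K_p\ge1$. One then applies the result to $K_p\mu$, $K_p\eps$, $K_p\Upsilon$ and divides the objective by $K_p$.

\emph{The embedding.} Let $b(u)=\exp(-1/(4-u^2))$ for $|u|<2$ and $b(u)=0$ otherwise. For an integer $N\ge12$, let $d=18N$. For $z$ in the torus $(\R/N\mathbb Z)^{18}$, let $\iota(z)\in\M$ be the normalization of the vector with entries $b(z_i-l)$, where $i\le18$ and $l\in\mathbb Z/N\mathbb Z$. It is nonnegative and has at most $72$ nonzero entries. Since $(\log b)''<0$, the ratio of two consecutive positive entries is a function of $z_i$ with nonzero derivative. So $\iota$ is an injective immersion. Integer shifts of $z$ only permute the entries. By compactness, the derivatives of $\iota$ are bounded and $\|\iota(z)-\iota(z')\|\ge c\min\{1,\operatorname{dist}(z,z')\}$, uniformly in $N$.

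By the implicit function theorem, there is an absolute $\varrho\in(0,1)$ such that each $x$ within $\varrho$ of the image has a unique nearest point $\iota(\pi(x))$ in it. The derivatives of $\pi$ are bounded uniformly in $N$. Write $z=\pi(x)$, $J=D\iota(z)$, and $\nu=x-\iota(z)$. Then $J^\top\nu=0$, and also $J^\top x=0$ because $\|\iota\|\equiv1$. Differentiating $J^\top\nu=0$ gives $D\pi(x)=A^{-1}J^\top$, where $A=J^\top J-\langle D^2\iota(z),\nu\rangle$. Both $A$ and $J^\top J$ lie between $cI$ and $CI$.

\emph{The loss.} Let $a>0$ be a small constant and assume $\eps,\Upsilon\le a/8$. For $s\ge\bar s$, put $\delta=s^{-1/(p+1)}$ and $G(z)=(a/s)\hat F(z/\delta)$. With $N=\lceil4s\delta\rceil+12$, this is a smooth function on the torus. Proposition \ref{prop} gives $|G|\le3a$, $\|\nabla G\|\le Ca$, and $\|D^iG\|\le C_i$ for $2\le i\le p+1$.

Let $\psi_0:\R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$, and supported in $[-3,3]$. Let $\psi(z)$ have entries $\psi_0(z_i-l)$. Then $\mu\psi(z)\in\partial h(\iota(z))$ and $D\psi(z)^\top\iota(z)=0$. Define
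\[
f(x)=\xi(x)\Big(G(z)+\tfrac12\|\nu\|^2-\mu\langle\psi(z),x\rangle\Big)+(1-\xi(x))\frac{\varrho^2}{8},\qquad\xi(x)=1-\chi\Big(\frac{4\|\nu\|^2}{\varrho^2}-1\Big),
\]
and let $f=\varrho^2/8$ where $\pi$ is undefined. The first $p+1$ derivatives of $f$ are bounded by some $K_p$. Any query to $f$ can be answered with one query to $\hat F$. We take $x_0=\iota(0)$, so that $\Phi(x_0)=0$.

\emph{The solutions.} Let $x$ be an $(\eps,\Upsilon)$-solution. Since $\langle\psi(z),x\rangle\le\|x\|_1$, we have
\[
a/8\ge\Phi(x)\ge\xi\big(G(z)+\tfrac12\|\nu\|^2\big)+(1-\xi)\varrho^2/8 .
\]
For $a<\varrho^2/25$, this forces $\|\nu\|<\varrho/2$. Hence $\xi=1$ near $x$, $G(z)<a/4$, and $\|\nu\|^2\le7a$. By stationarity, there are $x'$ with $\|x-x'\|\le\eps$, $\zeta\in\partial h(x')$, $\lambda\in\R$, and $E$ with $\|E\|\le\eps$ such that
\begin{equation}\label{kkt}
JA^{-1}g+\nu+\omega=\lambda x+E,\qquad g:=\nabla G(z)-\mu D\psi(z)^\top\nu,\qquad\omega:=\zeta-\mu\psi(z).
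\end{equation}
Put $\Theta=\|g\|+\|\nu\|+\eps$, so that $\Theta\le C\sqrt a$. We show that $\Theta\le C\eps$ when $a$ is small enough.

The largest entry $\iota_j(z)$ is at least $1/9$. For this $j$, we have $x_j\ge1/18$ and $x'_j>0$, so $\omega_j=0$. The $j$-th equation in \eqref{kkt} gives $|\lambda|\le C\Theta\le1$, and then \eqref{kkt} gives $\|\omega\|\le C\Theta$.

Monotonicity of $\partial h$ gives $\langle\omega,x'-\iota(z)\rangle\ge0$, so $\langle\omega,\nu\rangle\ge-\eps\|\omega\|$. Also, $\langle x,\nu\rangle=\|\nu\|^2/2$. Taking the inner product of \eqref{kkt} with $\nu$ therefore yields $\|\nu\|^2\le C\eps\Theta$.

Multiplying \eqref{kkt} by $J^\top$ gives $\|g\|\le C\eps+C\|J^\top\omega\|$. An index $j$ contributes to $J^\top\omega$ only if $\iota_j(z)>0$ and $x'_j\le0$, and in that case $\iota_j(z)\le\Theta$. Since $\iota_j$ is nonnegative with a bounded Hessian, $\|\nabla\iota_j\|\le C\sqrt{\iota_j}$. There are at most $72$ such indices, so $\|J^\top\omega\|\le C\Theta^{3/2}$.

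Together, these estimates give $\Theta\le C(\eps+\sqrt{\eps\Theta}+\Theta^{3/2})$, with $C$ independent of $a$. For small $a$, it follows that $\Theta\le C\eps$ and hence $\|\nabla G(z)\|\le C\eps$. In terms of $\hat F$,
\[
\hat F(z/\delta)<s/4,\qquad\|\nabla\hat F(z/\delta)\|\le C\eps s^{p/(p+1)}/a .
\]
Choose $s$ so that the last bound equals $c_0/2$. Then $s\ge\bar s$ for small $\eps$, $s$ is of order $\eps^{-(p+1)/p}$, and $d=\bO(s\delta)=\bO(1/\eps)$. Proposition \ref{prop}(ii) completes the proof.
\end{proof}

Theorems \ref{thm:upper}(i) and \ref{thm:lower} show that, for all fixed $\mu,\Upsilon\in(0,c_p]$, the dimension-free complexity of finding an $(\eps,\Upsilon)$-solution on the sphere is $\Theta(\eps^{-(p+1)/p})$. The order is the same for deterministic and randomized methods, and for first-order and higher-order oracles.

\subsection{Sparse CCA}\label{sec:cca}
One-component sparse CCA is problem \eqref{prob} with $x=(u,v)$, $f(x)=-u^\top\Sigma_{ab}v$, and the constraints $u^\top\Sigma_{aa}u=v^\top\Sigma_{bb}v=1$. It already shows that the order in Theorem \ref{thm:upper}(ii) is optimal.

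\begin{theorem}\label{thm:cca}
There is a $c>0$ with the following property. Let $0<\mu\le1/3$ and $\eps,\Upsilon\in(0,c\mu]$. For every deterministic algorithm making at most $c\mu/\eps$ first-order oracle calls, there are a one-component sparse CCA instance and a starting point for which it does not return an $(\eps,\Upsilon)$-solution. The instance satisfies Assumption \ref{ass}, has $\kappa=2$, and has dimension $\bO((\mu/\eps)^4)$.
\end{theorem}
\begin{proof}
Put $\delta=\eps/\mu$, $\gamma=10^{-3}$, $\tau=C_*\delta$, and $T=\lfloor\gamma/(2\tau)\rfloor$, where $C_*$ is chosen below. Take $T$ layers of $\lceil T/\delta^2\rceil$ coordinates each. The odd layers form $u$ and the even layers form $v$. Set
\[
w_n=1+2\tau(T-n)\in[1,1+\gamma],\qquad b_n=w_n-\tau=w_{n+1}+\tau\quad(n<T).
\]
Let $B=\mathrm{Diag}(\Sigma_{aa},\Sigma_{bb})$ be diagonal, with entry $w_n^{-2}$ on layer $n$. In the variable $\xi=B^{1/2}x$, both blocks are unit vectors, and layer $n$ has penalty weight $\mu w_n$. Let
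\[
f=\mu\phi,\qquad\phi(\xi)=-\sum_{n<T}b_n\langle a_n,\xi\rangle\langle a_{n+1},\xi\rangle,
\]
where $a_n$ is supported on layer $n$ and $\|a_n\|\le1$. The Hessian of $f$ in $\xi$ has norm at most $2(1+\gamma)\mu<1/\sqrt2$. So the joint covariance matrix is positive definite, and Assumption \ref{ass} holds.

Let $a_1=e_{j_1}$ and $a_2=e_{j_2}$ be coordinate vectors, and start at $\xi=a_1+a_2$. The initial value is $\mu(w_2+\tau)\le\mu(1+\gamma)$. Suppose that the algorithm makes $T-3$ queries, and regard its output as query $T-2$. For $n\ge3$, let $\Pi_n$ project onto the span of the layer-$n$ parts of the first $n-2$ queries. Its trace is at most $T$, so some coordinate $j_n$ of that layer has $\|\Pi_ne_{j_n}\|\le\delta$. Put $a_n=e_{j_n}-\Pi_ne_{j_n}$. Query $k$ is orthogonal to $a_n$ for $n\ge k+2$, so its answer involves only $a_1,\dots,a_{k+2}$. The construction is therefore consistent, and the output satisfies $\langle a_T,\xi\rangle=0$.

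Suppose that the output is an $(\eps,\Upsilon)$-solution, with auxiliary point $y$ and $\sigma\in\partial\|y\|_1$. Then
\[
\|\nabla\phi(\xi)+B^{-1/2}\sigma+\lambda\xi\|\le2\delta,
\]
where $\lambda$ takes a value $\lambda_u$ or $\lambda_v$ on each block. Since $\phi$ is bilinear, testing against the $u$-block of $\xi$ gives
\[
\lambda_u\ge-\phi(\xi)-\|u\|_1-2\delta=\|v\|_1-\Phi(x)/\mu-2\delta\ge-3\gamma,
\]
for small $c$. The same bound holds for $\lambda_v$. Both are at most $C$, because $\|x\|_1=\Phi(x)/\mu-\phi(\xi)\le C$.

Let $\bar\xi$ be the blockwise normalization of $B^{1/2}y$, so that $\|\bar\xi-\xi\|\le C\delta$ and $\sigma\in\partial\|\bar\xi\|_1$. Replace $\xi$ by $\bar\xi$ and each $a_n$ by $e_{j_n}$. As the layers are disjoint, the residual remains at most $C\delta$. We choose $C_*$ so that it is less than $\tau$. A nonzero coordinate of $\bar\xi$ other than $j_1,\dots,j_T$ would have residual at least $1-3\gamma$, so there is none. Write $q_n=\bar\xi_{j_n}$ and $g_n=b_{n-1}q_{n-1}+b_nq_{n+1}$, where out-of-range terms are zero. Then
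\begin{equation}\label{chain}
|g_n-w_n\sigma_{j_n}-\lambda q_n|<\tau,\qquad\text{and hence}\qquad q_n\ne0\ \Longrightarrow\ g_n\sign q_n\ge1-4\gamma .
\end{equation}

Let $n$ be the first index with $q_n\ne0$. By \eqref{chain}, $n<T$ and $|q_{n+1}|\ge1-5\gamma$. If $n+1=T$, this contradicts $\langle a_T,\xi\rangle=0$. So $n+2\le T$, and after a global sign change we may assume $q_{n+1}>0$. The other entries in the block of $q_{n+1}$ are at most $\sqrt{10\gamma}=0.1$ in magnitude. By \eqref{chain}, we obtain successively
\[
q_{n+4}=q_{n+6}=\dots=0,\qquad q_{n+5}=q_{n+7}=\dots=0,\qquad q_{n+2}\ge0,\qquad q_{n+3}\ge0 .
\]
Thus $q_{n+1}^2+q_{n+3}^2=1$. As $0\le q_{n+3}\le0.1$, we get
\[
g_{n+2}\ge b_{n+1}(q_{n+1}^2+q_{n+3}^2)=w_{n+2}+\tau .
\]
The inequality at $n+2$ in \eqref{chain} now forces $\lambda>0$ on that block. On the other hand, $|g_n|\le b_n=w_n-\tau$, so the inequality at $n$ forces $\lambda<0$ on the same block. This contradiction shows that $T-3$ calls do not suffice, and $T-3\ge c\mu/\eps$ for small $c$.
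\end{proof}

\section{Concluding Remarks}
For a fixed $\ell_1$ penalty and a loss with $p+1$ bounded derivatives, first-order information yields an $\eps$-stationary point of problem \eqref{prob} in $\bO(\eps^{-(p+1)/p})$ oracle calls, independently of the number of features. For small penalty weights, and with the output required to stay in the initial level set, neither higher derivatives nor randomization improves this order. Under the same requirement, the deterministic complexity of one-component sparse CCA is $\Theta(\eps^{-1})$. Our bounds match in $\eps$ but not in $\mu$, and the lower bounds do not cover sparse PCA itself. We have not studied the arithmetic cost or the numerical behavior of WS-RiAL.

\end{document}
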